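# ON THE PROBABILITY THAT BIC OUTPERFORMS AIC IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

Kabaila (2002) compares AIC and BIC over $K_n=o(n^{1/2}/\log n)$ nested trigonometric regressions with normal errors. For each large data length $n$ he finds a data-generating mechanism for which the loss of BIC never exceeds that of AIC, and is less than half of it with probability above 0.13. In the same model, assuming only $K_n\to\infty$ and $K_n=o(n)$, we find mechanisms for which BIC has strictly smaller loss with probability tending to one. If also $K_n^3\log\log n\le n^2$, the smallest possible probability that AIC does at least as well as BIC has the exact order $(\log K_n)^{-8}(\log\log K_n)^{-9/2}$. In that range we also find the exact order when BIC must win by a factor $1+\varepsilon$, for small $\varepsilon$. Finally, we identify the best constant in Kabaila's theorem, which exceeds 0.26, and examine his closing question about mechanisms with diverging approximation error.

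## 1. INTRODUCTION

Shibata (1981) proves that AIC is asymptotically efficient for each fixed regression in a class with infinitely many nonzero coefficients. Kabaila (2002) shows that this does not make AIC preferable to BIC at any given data length. His example leaves open how often BIC can win. In that example the two criteria select the same model with limiting probability about 0.71.

Related work mostly concerns expected loss or first-order efficiency. Consistent criteria such as BIC have poor worst-case risk (Yang, 2005; Leeb and Pötscher, 2008). Criteria of AIC type are close to the best candidate, in relative terms, when the smallest candidate risk is large (Li, 1987; Kneip, 1994; Shao, 1997; see Jirak and Köstenberger, 2024, for time series). Leeb (2008) shows that both criteria can fail for out-of-sample prediction when the model dimension is comparable with $n$. These results do not determine the probability that one criterion has smaller realized loss than the other, which is a comparison in the sense of Pitman (1937). We know of no improvement on Kabaila's bound for this probability.

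We show that the supremum of this probability over Kabaila's class tends to one, and we find the exact order of convergence when $K_n^3\log\log n\le n^2$. The main difficulty is the lower bound, which must hold for every mechanism in the class. Our construction also differs from his. He makes the optional regressors irrelevant. We give each of them a signal just too weak to be worth estimating, with the accumulated shortfall following an iterated logarithm curve. The relative margin by which BIC then wins is small, and the lower bound shows that this is unavoidable.

Several ingredients are borrowed. The canonical form of the problem is Kabaila's. The random walk description of overfitting is due to Shibata (1976) and Woodroofe (1982). Hannan and Quinn (1979) use the law of the iterated logarithm in order selection, to calibrate a penalty. We also use the theorems of Darling and Erdős (1956) and Komlós, Major, and Tusnády (1976).

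Section 2 sets out the model, and Section 3 recalls the earlier comparisons. Section 4 contains the new results, with the longer calculations placed in the Appendixes.

## 2. THE CLASS OF DATA-GENERATING MECHANISMS

We observe $Y_j=f(2\pi j/n)+e_j$ for $j=0,\ldots,n-1$, where the $e_j$ are independent $N(0,\sigma^2)$ and
$$f(t)=\sum_{k\ge1}\frac{\beta_k}{k}\cos((k-1)t),\qquad \beta\in\ell_2 .$$
Let $\mathcal B$ be the set of $\beta\in\ell_2$ with infinitely many nonzero components, and let $N=\lfloor n/2\rfloor$. Model $j$, for $1\le j\le K_n$, retains the first $j$ terms and is fitted by least squares. The following assumption of Kabaila (2002) is in force throughout.

**Assumption A.** $K_n<N$, $K_n\to\infty$, and $K_n=o(n)$.

Write $K=K_n$. Let $Q(j)$ be the residual sum of squares of model $j$. Let $\hat j$ and $\tilde j$ be the smallest minimizers of
$$AIC(j)=n\log(Q(j)/n)+2j\quad\text{and}\quad BIC(j)=n\log(Q(j)/n)+j\log n,$$
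respectively. The loss $d(j)$ is the squared Euclidean distance from the fitted vector to $EY$. We study
$$R_n=d(\hat j)/d(\tilde j).$$
The distribution of $R_n$ depends only on $\beta/\sigma$, so we put $\sigma=1$. Neither criterion uses this value.

The first $N+1$ regressors are orthogonal. After an orthogonal transformation (Kabaila, 2002, Appendixes A–C), the data are $Z_i=\mu_i+\eta_i$, $1\le i\le n$. Here the $\eta_i$ are independent $N(0,1)$, $\mu_i=0$ for $i>N+1$, and
$$Q(j)=\sum_{i>j}Z_i^2,\qquad d(j)=\sum_{i\le j}\eta_i^2+\sum_{i>j}\mu_i^2,$$
$$\mu_k=\sqrt{\frac n2}\left[\frac{\beta_k}{k}+\sum_{i\ge1}\left(\frac{\beta_{in+k}}{in+k}+\frac{\beta_{in+2-k}}{in+2-k}\right)\right],\qquad 2\le k\le N.\tag{1}$$
Every value of $(\mu_1,\ldots,\mu_{N+1})$ arises from some $\beta\in\mathcal B$ with $f$ smooth: put $\beta_k=2^{-k}$ for $k>N+1$ and solve for the other components. The approximation error of the largest model is $B=B_n(\beta)=\sum_{i>K}\mu_i^2$. When $\log n>2$ we have $\tilde j\le\hat j$ (Kabaila, 2002, Lemma D.1).

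Our calculations are made relative to a nonrandom *base model* $l\in\{1,\ldots,K\}$. For $0\le j\le K-l$ define
$$S_j=\sum_{i=1}^jZ_{l+i}^2,\qquad b_j=\sum_{i=1}^j\mu_{l+i}^2,\qquad g_j=j-b_j,\qquad U_j=\sum_{i=1}^j(\eta_{l+i}^2-1),$$
$$D_j=d(l+j)-d(l)=U_j+g_j,$$
$$A_j=Q(l)-e^{2j/n}Q(l+j)=S_j-(e^{2j/n}-1)Q(l+j).$$
Let $\tau$ be the smallest maximizer of $A_j$. Then $0\le A_\tau\le S_\tau$, and $\hat j=l+\tau$ whenever $\hat j\ge l$. Put $q(j)=EQ(j)\ge n-K$ and $a_j=EA_j$, so that
$$a_j=2j-g_j-(e^{2j/n}-1)q(l+j)\le -g_j+2jK/n.\tag{2}$$

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. "Large $n$" means beyond a threshold depending only on $\{K_n\}$. We put $\lambda=(\log n)^{1/2}$ and
$$\psi(x)=(\log x)^{-8}(\log\log x)^{-9/2},\qquad x\ge16.$$
Note that $e^{-c\lambda}=o(\psi(n))$.

## 3. THE EARLIER COMPARISONS

Shibata (1981) fixes $\beta\in\mathcal B$ and shows that $d(\hat j)/\min_jEd(j)\to1$ in probability. Kabaila (2002, Theorem 4.1) fixes $n$ first and obtains the following result.

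**THEOREM 3.1 (Kabaila).** *Suppose that Assumption A holds and $K_n=o(n^{1/2}/\log n)$. For each large $n$, some $\beta\in\mathcal B$ gives $R_n\ge1$ and $P(R_n>2)>0.13$.*

This statement involves a probability, a margin, and the requirement that BIC never lose. We next examine how far each can be pushed.

## 4. A SHARP COMPARISON OF THE VARIABLE SELECTION CRITERIA

The main result is the following. Its case $\varepsilon=0$ shows that $\sup_{\beta\in\mathcal B}P(R_n>1)\to1$.

**THEOREM 4.1.** *Suppose that Assumption A holds. For $0\le\varepsilon\le1/16$ put $M=\min(K_n,1/\varepsilon)$, with $1/0=\infty$. The following hold for all large $n$ and all such $\varepsilon$.*

*(a) $\inf_{\beta\in\mathcal B}P(R_n\le1+\varepsilon)\le C\psi(M)$.*

*(b) If $K_n^3\log\log n\le n^2$, then $\inf_{\beta\in\mathcal B}P(R_n\le1+\varepsilon)\ge c\,\psi(M)$.*

*(c) $\inf_{\beta\in\mathcal B}P(R_n\le1)\le C\exp(-cK_n^3/n^2)$.*

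By (c), the conclusion of (b) fails for $\varepsilon=0$ when $K_n^3/(n^2\log\log n)\to\infty$. Thus the range of $K_n$ in (b) is best possible up to a power of $\log\log n$.

The rate has a simple informal explanation. For the models that matter, there are independent Brownian motions $W$ and $W'$ with
$$A_j\approx\sqrt6\,W(j)-g_j,\qquad D_j\approx g_j+\sqrt{2/3}\,W(j)+\sqrt{4/3}\,W'(j).$$
Suppose that AIC narrowly prefers model $l+j$ to model $l$, with $W(j)=u\sqrt j$. This choice reduces the loss when $W'(j)<-\sqrt8\,u\sqrt j$, which has probability of order $u^{-1}e^{-4u^2}$. The largest level that $W(j)/\sqrt j$ is likely to reach satisfies $u^2=2\log\log K+\log\log\log K+O(1)$. Substitution gives $\psi(K)$.

**Proof.** (a) We may assume that $M$ is large. Put $l=1$ and $m=\lfloor M^{1/3}\rfloor$. Let $\nu_1,\nu_2,\ldots\in[0,1]$ be the sequence constructed in Appendix D. Take $\mu_{1+j}=\nu_j$ for $1\le j\le m$, and all other $\mu_i=0$. By Lemma D.1, outside an event of probability at most $C\psi(m)+Ce^{-c\lambda}+1/m$, we have $\tilde j=1$, $D_\tau>3$, and $\eta_1^2\le m$. Then $d(1)\le2m$, so that $R_n>1+3/(2m)>1+\varepsilon$. The exceptional probability is at most $C\psi(M)$.

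(b) Given $\beta$, choose $l$ as in Lemma A.2(b). Then
$$P(R_n\le1+\varepsilon)\ge P(D_\tau\le\varepsilon d(l))-Ce^{-c\lambda}.$$
By Lemma C.1 the first term on the right is at least $c\psi(M)$. The second is $o(\psi(n))$.

(c) This is proved in Appendix E. ■

We now restore the requirement that BIC never lose. Let $\mathcal D_n$ be the set of $\beta\in\mathcal B$ with $P(R_n\ge1)=1$. Let $S_j^*$, $j\ge0$, be the partial sums of independent $\chi_1^2$ variables, and let $\tau^*$ maximize $S_j^*-2j$. With $X$ an independent $\chi_1^2$ variable, define
$$p(t)=P\big(S^*_{\tau^*}>(t-1)X\big),\qquad t\ge1.$$

**THEOREM 4.2.** *Suppose that Assumption A holds.*

*(a) For large $n$, $\mathcal D_n=\{\beta\in\mathcal B:\mu_2=\cdots=\mu_K=0\}$.*

*(b) For each $t\ge1$, $\sup_{\beta\in\mathcal D_n}P(R_n>t)\to p(t)$. Also $0.26<p(2)\le p(1)\approx0.288$.*

*(c) For each $t\ge2$, $\ ct^{-1/2}\le p(t)\le\limsup_n\sup_{\beta\in\mathcal B}P(R_n>t)\le Ct^{-1/2}$.*

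Thus Theorem 3.1 holds under Assumption A alone, with 0.13 replaced by any number below $p(2)$ but by no number above it. A probability near one, as in Theorem 4.1, requires leaving $\mathcal D_n$.

**Proof.** (a) If $\mu_2=\cdots=\mu_K=0$, then $d(j)$ is nondecreasing, and $\tilde j\le\hat j$ gives $R_n\ge1$.

Suppose instead that $\mu_k\ne0$ for some $2\le k\le K$. Choose a data vector $z$ with $Q(K)=1$, $z_k\mu_k>0$, $z_i=0$ for the other $i\le K$, and
$$2(k-1)<n\log(1+z_k^2)<(k-1)\log n.$$
At $sz$, for any $s>0$, the criteria have the unique minimizers $\hat j=k$ and $\tilde j=1$. Also $d(k)-d(1)=s^2z_k^2-2s\mu_kz_k$, which is negative for small $s$. These strict inequalities persist on an open set, so $P(R_n<1)>0$.

(b) Take $l=1$ and $\beta\in\mathcal D_n$. We may take $X=\eta_1^2$ and $S_j^*=S_j$ for $j<K$. By Lemma A.1(a), $P(\tau=j)\le4e^{-cj}$. For fixed $j<k$, the event $\{\tau^*=j,\ \tau=k\}$ implies
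$$2(k-j)Q(K)/n<S_k-S_j\le2(k-j).$$
Its probability tends to zero uniformly in $B$, because $Q(K)$ is stochastically at least $\chi^2_{n-K}$. Hence $P(\tau\le\tau^*)\to1$ uniformly. Since $R_n\le1+S_\tau/X$, the upper limit of the supremum is at most $p(t)$.

When $B=0$, we have $A_j-(S_j^*-2j)\to0$ in probability for each $j$, so $P(\tau=\tau^*)\to1$. Also $P(\tilde j=1)\to1$ by Lemma A.2(a). Thus the limit $p(t)$ is attained.

By the identity of Spitzer (1956), as used by Shibata (1976),
$$p_0:=P(\tau^*=0)=\exp\Big(-\sum_{k\ge1}k^{-1}P(\chi_k^2>2k)\Big)\approx0.712,$$
and $p(1)=1-p_0$. The first ten terms of the series sum to more than 0.329, so $p_0<0.72$. Put $\alpha=P(X>2)=0.15729\ldots$. Splitting the walk after its first step gives $P(\tau^*=1)=p_0\alpha$ and $P(\tau^*=1,\ S_1^*>X)=p_0(\alpha-\alpha^2/2)$. If $\tau^*\ge2$, then $S^*_{\tau^*}>4$. Therefore
$$p(2)\ge p_0(\alpha-\alpha^2/2)+(1-p_0-p_0\alpha)P(X\le4).$$
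The right side decreases in $p_0$ and exceeds 0.263 at $p_0=0.72$.

(c) The first inequality follows from $p(t)\ge p(1)P(X\le2/(t-1))$, and the second from (b). For the third, choose $l$ as in Lemma A.2(b). Outside an event of probability $Ce^{-c\lambda}$, $R_n>t$ implies $D_\tau>(t-1)(\eta_1^2+b_\tau)$. Now $\eta_1$ is independent of $(\tau,D_\tau)$, $P(\eta_1^2\le y)\le\sqrt y$, and $E\max(D_j,0)\le j$. By the Cauchy–Schwarz inequality and Lemma A.1(c), the probability of the last event is at most
$$(t-1)^{-1/2}\sum_j\big[j\,P(A_j\ge0,\ D_j>b_j)\big]^{1/2}\le Ct^{-1/2}.\qquad■$$

Kabaila (2002, Section 5) asks whether a condition of the type $B_n(\beta)\to\infty$ defines a class on which AIC is, in large samples, always at least as good as BIC and sometimes better. The answer is yes if vanishing relative differences are ignored, as the efficiency results cited in Section 1 would suggest. It is no if the losses themselves are compared.

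**THEOREM 4.3.** *Suppose that Assumption A holds. Let $\gamma_n\to\infty$ with $\gamma_n\le K_n$, and put $\mathcal C_n=\{\beta\in\mathcal B:B_n(\beta)\ge\gamma_n\}$.*

*(a) For each $\varepsilon>0$, $\sup_{\beta\in\mathcal C_n}P(R_n>1+\varepsilon)\to0$. Along some sequence of elements of $\mathcal C_n$, $R_n\to0$ in probability.*

*(b) $\sup_{\beta\in\mathcal C_n}P(R_n>1)\to1$.*

*(c) The set of fixed $\beta\in\mathcal B$ with $\limsup_nP(R_n>1)=1$ contains a dense $G_\delta$ subset of $\ell_2$.*

*(d) If $K_n\le n^{1/10}$ for large $n$, then the set in (c) has an element for which $B_n(\beta)\to\infty$ and $f$ is twice continuously differentiable.*

**Proof.** (a) Assume $\varepsilon\le1$ and choose $l$ as in Lemma A.2(b). It suffices to bound $P(D_\tau>\varepsilon(b_\tau+\gamma_n))$. The contribution of $\tau>\sqrt{\gamma_n}$ tends to zero by Lemma A.1(c). That of $\tau\le\sqrt{\gamma_n}$ is at most $1/(\varepsilon\sqrt{\gamma_n})$, by Markov's inequality and $D_j\le\sum_{i\le j}\eta_{l+i}^2$.

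For the second claim take $\mu_K^2=\lambda K/4$, $\mu_{K+1}^2=\gamma_n$, and all other $\mu_i=0$. Lemma A.2(a) gives $P(\tilde j=1)\to1$. With probability tending to one, $Z_K^2>6K\ge(e^{2K/n}-1)Q(K)$, which forces $\hat j=K$. Hence $R_n=O_p(1/\lambda)$.

(b) Put $l=1$ and $m=\lfloor\min(K,n/K)^{1/3}\rfloor$. Take $\mu_{1+j}=\nu_j$ for $1\le j\le m$, $\mu_{K+1}^2=\gamma_n$, and all other $\mu_i=0$. Lemma D.1 applies, and $m\to\infty$.

(c) For fixed $n$, $\mu$ is continuous in $\beta$. At a fixed data vector, the indicator of $d(\hat j)>d(\tilde j)$ is lower semicontinuous in $\mu$. By Fatou's lemma, so is $P(R_n>1)$. Hence
$$O_r=\bigcup_{n\ge r}\{\beta\in\ell_2:P(R_n>1)>1-1/r\}$$
is open.

To see that $O_r$ is dense, take a finitely supported $\beta$ whose last nonzero component is $\beta_l$. For $1\le j\le m$, replace $\beta_{l+j}$ by $(l+j)\sqrt{2/n}\,\nu_j$. For fixed $m$ this perturbation tends to zero as $n\to\infty$. By (1) and Lemmas D.1 and A.2(c), the perturbed vector has $P(R_n\le1)\le C\psi(m)+o(1)$. It lies in $O_r$ if first $m$ and then $n$ are taken large.

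The complement of $\mathcal B$ is a countable union of finite-dimensional subspaces. Baire's theorem now shows that $\mathcal B\cap\bigcap_rO_r$ is a dense $G_\delta$.

(d) Choose $n_1<n_2<\cdots$, with $n_1$ large, so that $k_r=K_{n_r}$ satisfies $k_{r+1}\ge4k_r$. Put $m_r=\lfloor k_r/2\rfloor$ and $l_r=k_r-m_r$. Define
$$\beta_{l_r+j}=(l_r+j)\sqrt{2/n_r}\,\nu_j\quad(1\le j\le m_r,\ r\ge1),\qquad\beta_k=k^{-3}\ \text{ for all other }k.$$
Since $k_r\le n_r^{1/10}$, we have $0\le\beta_k\le k^{-3}$ for all $k$. Thus $f$ is twice continuously differentiable, and the sum over $i$ in (1) lies in $[0,Cn^{-4}]$. For every $n$, some $k\in(K,2K+1]$ has $\beta_k=k^{-3}$. For large $n$, therefore,
$$cn^{1/5}\le\frac n2(3K)^{-8}\le B_n(\beta)\le n\Big(\sum_{k>K}k^{-4}\Big)^2\le nK^{-6}.$$
At $n=n_r$, with $l=l_r$ and $m=m_r$, we have $\mu_{l+j}=\nu_j+O(n^{-7/2})$ for $j\le m$, and $\mu_l^2\ge n^{1/5}/2\ge l(\log n)^2$. Lemmas D.1 and A.2(c) apply and give $P(R_{n_r}>1)\to1$. ■

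## 5. DISCUSSION

The mechanisms in Theorem 4.3(c) and (d) do not change with $n$, so Shibata's efficiency theorem applies to each of them. Nevertheless, along a subsequence of data lengths, BIC has the smaller loss with probability tending to one. Asymptotic efficiency limits the size of BIC's advantage but not how often it occurs.

Our results are asymptotic, and the constants and thresholds in the proofs are not intended for numerical use. We have not found a leading constant in Theorem 4.1, or a lower bound matching part (c) of that theorem. Nor have we found the exact limit of $\sup_{\beta\in\mathcal B}P(R_n>t)$ for fixed $t>1$.

## REFERENCES

Birgé, L. (2001) An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes 36, pp. 113–133.

Darling, D.A. & P. Erdős (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23, 143–155.

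Hannan, E.J. & B.G. Quinn (1979) The determination of the order of an autoregression. *Journal of the Royal Statistical Society B* 41, 190–195.

Jirak, M. & G. Köstenberger (2024) Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

Kabaila, P. (2002) On variable selection in linear regression. *Econometric Theory* 18, 913–925.

Kneip, A. (1994) Ordered linear smoothers. *Annals of Statistics* 22, 835–866.

Komlós, J., P. Major, & G. Tusnády (1976) An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 34, 33–58.

Leeb, H. (2008) Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14, 661–690.

Leeb, H. & B.M. Pötscher (2008) Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211.

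Li, K.-C. (1987) Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Annals of Statistics* 15, 958–975.

Pitman, E.J.G. (1937) The "closest" estimates of statistical parameters. *Proceedings of the Cambridge Philosophical Society* 33, 212–222.

Shao, J. (1997) An asymptotic theory for linear model selection. *Statistica Sinica* 7, 221–264.

Shibata, R. (1976) Selection of the order of an autoregressive model by Akaike's information criterion. *Biometrika* 63, 117–126.

Shibata, R. (1981) An optimal selection of regression variables. *Biometrika* 68, 45–54.

Spitzer, F. (1956) A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

Woodroofe, M. (1982) On model selection and the arc sine laws. *Annals of Statistics* 10, 1182–1194.

Yang, Y. (2005) Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

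## APPENDIX A

In all the Appendixes $n$ is large, and $\beta\in\ell_2$ and $l$ are arbitrary unless restricted. In particular, $q(j)\ge n/2$ and $e^{2j/n}-1\le3j/n$ for $j\le K$. A central or noncentral chi-squared variable $X$ satisfies
$$P(|X-EX|\ge y)\le2\exp\{-cy^2/(EX+y)\},\qquad y>0\tag{A.1}$$
(see Birgé, 2001, Lemma 8.1). Define
$$J=\{1\le j\le K-l:\ |g_j|\le j^{0.6},\ q(l+j)\le4n,\ j\le n^{2/3}\},\qquad J_T=J\cap[T,\infty).$$

**LEMMA A.1.** *Let $1\le j\le K-l$.*

*(a) If $g_j\ge8j(l+j)/n$, then $P(A_j\ge0)\le4\exp(-cg_j^2/j)$.*

*(b) If $K\le n^{2/3}$ and $T\ge1$, then $P(\tau\ge T,\ \tau\notin J,\ D_\tau>0)\le C/T$.*

*(c) If $32K/n\le\varepsilon\le1$, then $P(A_j\ge0,\ D_j>\varepsilon b_j)\le4\exp(-c\varepsilon^2j)$.*

**Proof.** (a) If $A_j\ge0$, then $S_j\ge2jQ(l+j)/n$. Hence $S_j\ge2j-g_j/2$ or $Q(l+j)\le n-ng_j/(4j)$. Now $ES_j=2j-g_j$ and $g_j\le j$. Also $Q(l+j)$ is stochastically at least $\chi^2_{n-l-j}$, whose mean exceeds $n-ng_j/(4j)$ by at least $ng_j/(8j)$. Apply (A.1) to both events.

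(b) It suffices to show that $P(A_j\ge0,\ D_j>0)\le Cj^{-2}$ for $j\notin J$. If $g_j<-j^{0.6}$, then $D_j>0$ requires $U_j>j^{0.6}$, and (A.1) applies. If $g_j>j^{0.6}$, then (a) applies for $j\ge8^{10}$, because $jK/n\le\sqrt j$. Otherwise $ES_j\le3j$ and $q(l+j)>4n$. Then $A_j\ge0$ requires $S_j\ge4j$ or $Q(l+j)\le q(l+j)/2$, and (A.1) applies again.

(c) If $g_j\ge\varepsilon j/4$, use (a). Otherwise $b_j\ge3j/4$, and $D_j>\varepsilon b_j$ requires $U_j>\varepsilon j/2$. Apply (A.1). ■

**LEMMA A.2.** *Put $y_j=(e^{\lambda j/n}-1)q(l+j)$, so that $y_j\ge\lambda j/2$.*

*(a) If $ES_j\le y_j$ for $1\le j\le K-l$, then $P(\tilde j>l)\le Ce^{-c\lambda}$.*

*(b) For each $\beta$ there is a nonrandom $l$ such that $\hat j=l+\tau$ and $d(\tilde j)\ge d(l)$ with probability at least $1-Ce^{-c\lambda}$.*

*(c) If $\mu_l^2\ge l(\log n)^2$, $l\log n\le n$, and $q(l)\le4n$, then $P(\tilde j<l)\le Ce^{-c\lambda}$.*

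**Proof.** (a) If $\tilde j=l+j$ with $j\ge1$, then
$$S_j>(e^{\lambda^2j/n}-1)Q(l+j)\ge\lambda(e^{\lambda j/n}-1)Q(l+j).$$
So $Q(l+j)\le q(l+j)/2$ or $S_j>\lambda y_j/2$. By (A.1) this has probability at most $2e^{-cn}+2e^{-c\lambda j}$. Sum over $j$.

(b) Let $l$ minimize $e^{\lambda j/n}q(j)$ over $1\le j\le K$. Then the hypothesis of (a) holds. For $1\le k<l$, the variable $X_k=Q(l-k)-Q(l)$ has $EX_k\ge\lambda kq(l)/n\ge\lambda k/2$. By (A.1), outside an event of probability $Ce^{-c\lambda}$, we have $Q(l)\le2q(l)$ and, for all such $k$,
$$X_k\ge EX_k/2,\qquad\sum_{l-k<i\le l}\eta_i^2\le\lambda k/4.$$
Then $X_k>(e^{2k/n}-1)Q(l)$ for all $k$, so $\hat j\ge l$. Also $d(l-k)-d(l)\ge EX_k-k-\lambda k/4\ge0$. Combine this with (a).

(c) By (A.1), outside an event of probability $Ce^{-c\lambda}$ we have $Z_l^2\ge l(\log n)^2/2$ and $Q(l)\le8n$. Then $Z_l^2>16l\log n\ge(e^{l(\log n)/n}-1)Q(l)$, which forces $\tilde j\ge l$. ■

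## APPENDIX B

Here we approximate the criterion and the loss jointly. No bound on the individual $\mu_i$ is required.

**LEMMA B.1.** *On an enlarged probability space there are independent standard Brownian motions $W$ and $W'$ with the following property. For each $T\ge1$, with probability at least $1-C/T$, all $j\in J_T$ satisfy*
$$|A_j-a_j-\sqrt6\,W(j)|\le2j^{0.4},\qquad|U_j-\sqrt{2/3}\,W(j)-\sqrt{4/3}\,W'(j)|\le j^{0.4}.\tag{B.1}$$

**Proof.** Put $V_j=2\sum_{i\le j}\mu_{l+i}\eta_{l+i}$. From each interval $[k^2,(k+1)^2)$ that meets $J$, take the least element of $J$. Call these points $t_1<t_2<\cdots$, and put $t_0=0$. Block $s$ consists of the coordinates $l+i$ with $t_{s-1}<i\le t_s$.

Let $\zeta_s$ be the component of block $s$ of $\eta$ in the direction of block $s$ of $\mu$, using any direction if the latter block is zero. Let $X_s$ be the squared norm of block $s$ of $\eta$, minus $\zeta_s^2$, plus $\bar\zeta_s^2$, where the $\bar\zeta_s$ are new independent $N(0,1)$ variables. Then all the $X_s$ and $\zeta_s$ are independent, and $X_s\sim\chi^2_{t_s-t_{s-1}}$.

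Komlós, Major, and Tusnády (1976) consider i.i.d. variables with mean zero, variance one, and a moment generating function finite near zero. They couple the partial sums with a Brownian motion so that, for every $t$ and $x>0$, the largest error up to time $t$ exceeds $C\log t+x$ with probability at most $Ce^{-cx}$. Hence, from $(X_s)$ and independent randomization, we can construct a Brownian motion $W_1$ with
$$\Big\|\sum_{s\le r}X_s-t_r-\sqrt2\,W_1(t_r)\Big\|_{20}\le C\log(2t_r)\quad\text{for all }r,$$
where $\|\cdot\|_{20}$ is the $L^{20}$ norm. From $(\zeta_s)$ and separate randomization we can construct a Brownian motion $W_2$ with $V_{t_r}=2W_2(b_{t_r})$ for all $r$. The motions $W_1$ and $W_2$ are independent.

Let $j\in J$ lie in the same interval as $t_r$. Then $r\le\sqrt j$ and $j-t_r\le2\sqrt j$. By the Marcinkiewicz–Zygmund inequality, $U_j-U_{t_r}$, $\sum_{s\le r}(\zeta_s^2-\bar\zeta_s^2)$, and $W_1(j)-W_1(t_r)$ have $L^{20}$ norms at most $Cj^{1/4}$. Because $j,t_r\in J$, the centered normal variables $V_j-V_{t_r}$ and $W_2(b_{t_r})-W_2(j)$ have variances at most $Cj^{0.6}$. Markov's inequality gives
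$$P\big(|U_j-\sqrt2\,W_1(j)|+|V_j-2W_2(j)|>j^{0.4}\big)\le Cj^{-2}.$$
Next,
$$A_j-a_j=U_j+V_j-(e^{2j/n}-1)\big(Q(l+j)-q(l+j)\big).$$
By (A.1) and the definition of $J$, the last term exceeds $j^{0.4}$ in modulus with probability at most $2\exp(-cnj^{-1.2})\le2\exp(-cj^{0.3})$. Put $W=(\sqrt2W_1+2W_2)/\sqrt6$ and $W'=(2W_1-\sqrt2W_2)/\sqrt6$, and sum over $j\in J_T$. ■

Put $\delta=0.01$ and $T_0=8^{25}$.

**LEMMA B.2.** *Let $T\ge T_0$. There are a $W$-measurable index $\theta\ge0$, a standard normal variable $\xi$ independent of $W$, and an event $\Omega_T$ of probability at least $1-CT^{-\delta}$ with the following properties. On $\Omega_T$, (B.1) holds for all $j\in J_T$, and $A_\tau\ge8\theta^{0.4}$. On $\Omega_T\cap\{\tau\in J_T\}$ we also have $\theta/2\le\tau\le2\theta$ and*
$$\big|D_\tau-g_\tau-\sqrt{2/3}\,W(\tau)-\sqrt{4\tau/3}\,\xi\big|\le3\sqrt\tau\,T^{-\delta}.\tag{B.2}$$

**Proof.** Put $G_j=a_j+\sqrt6W(j)$ for $j\in J_T\cup\{0\}$, and let $\theta$ be its smallest maximizer. Put $\xi=W'(\theta)/\sqrt\theta$ if $\theta>0$, and $\xi=W'(1)$ otherwise.

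Call a pair $s<t$ in $J_T\cup\{0\}$ a *near tie* if $t-s>2t^{0.96}$ and $\min(G_s,G_t)\ge G_\theta-10t^{0.4}$. Suppose that there is one, and let $x$ be the power of 2 with $x\le t<2x$. Then $[s,t]$ contains an interval $[v,v+x^{0.96}]$ with $v$ a multiple of $x^{0.96}$. The maxima of $G_j$ over $j\le v$ and over $j\ge v+x^{0.96}$ differ by at most $Cx^{0.4}$.

For fixed $x$ and $v$, the difference of these maxima equals $\sqrt6\,(W(v+x^{0.96})-W(v))$ plus a variable independent of that increment. It is therefore this small with probability at most $Cx^{0.4-0.48}$. There are at most $2x^{0.04}$ values of $v$. Summing over powers of two $x>T/2$ shows that a near tie exists with probability at most $CT^{-0.04}$.

Suppose now that there is no near tie and that (B.1) holds. If $\theta>0$, the pair $(0,\theta)$ shows that $G_\theta>10\theta^{0.4}$, so $A_\tau\ge A_\theta\ge8\theta^{0.4}$. If $\tau\in J_T$, then $A_\tau\ge A_\theta$ gives $G_\tau\ge G_\theta-4\max(\tau,\theta)^{0.4}$. Hence $|\tau-\theta|\le2\max(\tau,\theta)^{0.96}$. It follows that $\theta>0$ and $|\tau/\theta-1|\le4T^{-0.04}\le1/2$.

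Conditionally on $W$ with $\theta>0$, Brownian scaling shows that the supremum of $|W'(t)/\sqrt t-\xi|$ over $|t/\theta-1|\le4T^{-0.04}$ has mean at most $CT^{-0.02}$. This supremum is thus at most $T^{-\delta}$ outside an event of probability $CT^{-\delta}$. Together with (B.1), this proves (B.2). ■

## APPENDIX C

In this Appendix we prove the lower bound.

**LEMMA C.1.** *Suppose that $K^3\log\log n\le n^2$ and $0\le\varepsilon\le1/16$. With $M=\min(K,1/\varepsilon)$, the event $F=\{D_\tau\le\varepsilon d(l)\}$ has probability at least $c\psi(M)$.*

**Proof.** *Step 1.* For $x\ge4$ and $u\ge1$,
$$P\Big(\sup_{1\le t\le x}W(t)/\sqrt t>u\Big)\le Cu(\log x)e^{-u^2/2}.\tag{C.1}$$
Indeed, $[1,x]$ is covered by at most $Cu^2\log x$ intervals $[v,v(1+u^{-2})]$. By the reflection principle each contributes at most $Cu^{-1}e^{-u^2/2}$.

*Step 2.* Let $T\ge T_0$, $H\ge1$, and $1\le u\le\min(T^\delta,3\sqrt{\log\log n})$. We claim that
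$$P(F)\ge\frac cu e^{-4u^2}\Big[P(\tau\in J,\ 2T^3\le\tau\le H)-Cu\log(4H)e^{-u^2/2}\Big]-CT^{-\delta}.\tag{C.2}$$
Consider the $W$-measurable event
$$\Gamma=\{T^3\le\theta\le2H\}\cap\{W(t)\le u\sqrt t\text{ for }1\le t\le4H\}.$$
By Lemma B.2 and (C.1), $P(\Gamma)$ is at least the bracket in (C.2) minus $CT^{-\delta}$. The event $\{\xi\le-\sqrt8u-11/u\}$ is independent of $\Gamma$ and has probability at least $cu^{-1}e^{-4u^2}$.

We show that $D_\tau\le0$ on the intersection of these two events, apart from a set of probability $CT^{-\delta}$. Thus we may assume that $\Omega_T$ occurs, that the event in Lemma A.1(b) does not, and that $\sum_{i\le\min(T,K-l)}\eta_{l+i}^2\le2T$.

If $\tau<T$, then $8T\le A_\tau\le S_\tau\le2b_\tau+4T$. So $b_\tau\ge2T$ and $D_\tau\le0$. If $\tau\ge T$ and $\tau\notin J$, then $D_\tau\le0$ by assumption. If $\tau\in J_T$, then $\tau\le4H$. From $A_\tau\ge0$, (2), and (B.1),
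$$g_\tau\le\sqrt6\,W(\tau)+2\tau K/n+2\tau^{0.4}.$$
Since $\sqrt6+\sqrt{2/3}=\sqrt{4/3}\sqrt8$, (B.2) gives
$$D_\tau/\sqrt\tau\le\sqrt{4/3}\,(\sqrt8u+\xi)+2K^{3/2}/n+5T^{-\delta}\le\sqrt{4/3}\,(\sqrt8u+\xi)+11/u\le0.$$
This proves (C.2).

*Step 3.* Fix a large absolute integer $k_0$ and put $T_1=2^{k_0}$. Because $F$ increases with $\varepsilon$ and $K\to\infty$, we may assume that $M$ exceeds a large absolute constant, chosen after $k_0$. We may also assume that $P(F)<1/20$.

Outside an event of probability $C/T_1$, we have $U_j\le j^{0.6}$ for all $j\ge T_1$. If in addition $\tau\in J$ and $\tau>M^4$, then $M=1/\varepsilon$ and
$$D_\tau\le2\tau^{0.6}\le\varepsilon\tau/2\le\varepsilon b_\tau\le\varepsilon d(l).$$
With Lemma A.1(b), this shows that the event $\{\tau\ge T_1\}\cap\{\tau\notin J\text{ or }\tau>M^4\}$ has probability at most $P(F)+C/T_1\le1/4$. Put $L=(\log M)^{3000}$. At least one of the following three cases must occur.

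*Case 1: $P(\tau\in J,\ L\le\tau\le M^4)\ge1/4$.* Use (C.2) with $T=(L/2)^{1/3}$, $H=M^4$, and
$$u^2=2\log\log M+\log\log\log M+C_1.$$
For a large absolute $C_1$ the bracket is at least $1/8$. Hence $P(F)\ge c\psi(M)-C(\log M)^{-10}$, which suffices.

*Case 2: $P(\tau\in J,\ T_1\le\tau<L)\ge1/4$.* There is $k\ge k_0$ with $2^k<L$ and $P(\tau\in J,\ 2^k\le\tau\le2^{k+1})\ge k^{-2}$. Use (C.2) with $T=2^{(k-1)/3}$, $H=2^{k+1}$, and $u^2=8\log k$. For $k_0$ large the bracket is at least $k^{-2}/2$, and $P(F)\ge k^{-35}$. Since $k\le C\log\log M$, this exceeds $\psi(M)$.

*Case 3: $P(\tau<T_1)\ge1/4$.* Let $t$ be the largest $j\le\min(T_1,K-l)$ with $b_j\le20T_1$. If $\tau=0$, then $F$ occurs. If $t<\tau<T_1$, then $F$ occurs unless $\sum_{i\le\min(T_1,K-l)}\eta_{l+i}^2>20T_1$, which has probability at most $1/20$. Hence $P(1\le\tau\le t)\ge3/20$.

When $1\le\tau\le t$ we have $e^{2/n}Q(l+t)\le e^{2\tau/n}Q(l+\tau)$. By the definition of $\tau$ and (A.1), the event
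$$E=\{Q(l+t)\ge n/2\}\cap\{e^{2/n}Q(l+t)\le e^{2j/n}Q(l+j)\text{ for }t<j\le K-l\}$$
therefore has probability at least $1/10$. It is independent of $S_t$. Also $P(S_t\le1)\ge c$, because $t$ and $b_t$ are bounded by absolute constants. On $E\cap\{S_t\le1\}$,
$$Q(l)\le e^{2/n}Q(l+t)\le e^{2j/n}Q(l+j)\quad\text{for all }1\le j\le K-l,$$
so that $\tau=0$. Thus $P(F)\ge c$. ■

## APPENDIX D

In this Appendix we construct the mechanisms unfavorable to AIC. For large $x$ put
$$v(x)=(2\log\log x+\log\log\log x-\kappa)^{1/2},$$
where $\kappa$ is an absolute constant, chosen as follows. By Darling and Erdős (1956),
$$\sqrt{2\log\log x}\,\max_{1\le k\le x}\frac{W(k)}{\sqrt k}-2\log\log x-\tfrac12\log\log\log x$$
converges in distribution as $x\to\infty$. By scaling, the supremum of $W(t)/\sqrt t$ over $[x^{3/4},x]$ has the same law as that over $[1,x^{1/4}]$. We may thus fix $\kappa$ so that, for all large $x$, this supremum exceeds $v(x)+2/v(x)$ with probability at least $1-4^{-11}$. Also $P(|W(x^{1/4})|>x^{3/8}/v(x))\to0$. So, for all large $x$, the event
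$$E(x)=\big\{W(t)-W(x^{1/4})\ge\sqrt t\,\big(v(x)+1/v(x)\big)\text{ for some }t\in[x^{3/4},x]\big\}$$
has probability at least $1-4^{-10}$.

Put $h(t)=\sqrt{6t}\,v(t)$ for $t\ge t_0$, and $h(t)=t\,h(t_0)/t_0$ for $0\le t<t_0$. The absolute constant $t_0$ is taken so large that $h$ is nondecreasing with slope at most one. Define
$$\nu_j=\big(1-h(j)+h(j-1)\big)^{1/2},\qquad j\ge1.$$
If $\mu_{l+j}=\nu_j$ for $1\le j\le m$, then $g_j=h(j)$ for these $j$.

**LEMMA D.1.** *Suppose that $16\le m\le K-l$ and $m(l+m+B)\le n$. Suppose also that $|g_j-h(j)|\le1$ for $j\le m$, and that $\mu_{l+j}=0$ for $m<j\le K-l$. Then*
$$P(\tilde j>l)\le Ce^{-c\lambda}\qquad\text{and}\qquad P(D_\tau\le3)\le C\psi(m).$$

**Proof.** Beyond $m$, $g_j$ increases by one at each step. Thus $g_j\ge h(j)-1$ for all $j$. In particular $ES_j\le3j$, and Lemma A.2(a) gives the first claim. For the second we may assume that $m$ is large. Put $T=\lceil(\log m)^{1000}\rceil$.

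*Step 1.* For $j\le\min(2m,K-l)$ the hypotheses give $|q(l+j)-n|\le2n/m$, $j(l+j)\le4n$, and $j\le n^{2/3}$. The equality in (2) then gives $|a_j+g_j|\le C$. For $j>2m$ we have $g_j\ge j/2$. Hence $J_T$ contains every integer in $[T,m]$ and none above $2m$.

Each $j\ge T$ outside $J$ has $g_j\ge\max(j^{0.6},8j(l+j)/n)$. By Lemma A.1(a), $P(\tau\ge T,\ \tau\notin J)\le C/T$.

On $\Omega_T\cap\{\tau\in J_T\}$, the inequality $A_\tau\ge0$ gives $\sqrt6W(\tau)\ge g_\tau-3\tau^{0.4}$. By (B.2),
$$D_\tau\ge\tfrac43g_\tau+\sqrt{4\tau/3}\,\xi-4\sqrt\tau\,T^{-\delta}.$$
On this event, since $g_\tau\ge\sqrt{6\tau}\,v(\tau)-1$,
$$D_\tau\le3\quad\text{implies}\quad\xi\le-\sqrt8\,v(\tau)+CT^{-\delta}.\tag{D.1}$$

*Step 2.* Put $x_0=m$ and $x_{r+1}=x_r^{1/4}$. Let $r_*$ be the largest $r$ with $x_r\ge T$, so that $4^{-r_*}\le C(\log\log m)/\log m$. The events $E(x_r)$, $0\le r<r_*$, depend on increments of $W$ over nonoverlapping intervals, and so are independent. Let $\rho$ be the least $r<r_*$ for which $E(x_r)$ occurs, with $\rho=r_*$ if there is none. Then $\rho$ is independent of $\xi$, and $P(\rho\ge r)\le4^{-10r}$.

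Outside an event of probability $CT^{-\delta}$, all of the following hold:

- $\Omega_T$ occurs, and $\tau\ge T$ implies $\tau\in J$;
- $S_j\le4\max(j,T)$ for all $j$, by (A.1);
- $|W(x_r)|\le x_r$ for $1\le r\le r_*$, by Chebyshev's inequality;
- $|W(t)-W(\lfloor t\rfloor)|\le t^{0.4}$ for all $t\ge T$, by the reflection principle.

Suppose that these hold and $\rho=r<r_*$. Let $t$ be a time as in the definition of $E(x_r)$. Then $t\ge x_{r+1}^3$, $\lfloor t\rfloor\in J_T$, and $h(t)\le\sqrt{6t}\,v(x_r)$. Therefore
$$S_\tau\ge A_{\lfloor t\rfloor}\ge\sqrt6\,W(t)-h(t)-Ct^{0.4}\ge\frac{\sqrt{6t}}{v(x_r)}-Ct^{0.4}\ge t^{0.45}>4x_{r+1}.$$
It follows that $\tau>x_{r+1}\ge T$, and so $\tau\in J_T$.

*Step 3.* On the event just considered, (D.1) shows that $D_\tau\le3$ requires $\xi\le-\sqrt8\,v(x_{r+1})+CT^{-\delta}$. Since $v(m)T^{-\delta}\le1$, the latter event has probability at most
$$Cv(x_{r+1})^{-1}e^{-4v(x_{r+1})^2}\le C\psi(x_{r+1})\le C4^{9r}\psi(m).$$
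Here we have used $\psi(x^{1/4})\le4^9\psi(x)$ for large $x$. By the independence of $\rho$ and $\xi$,
$$P(D_\tau\le3)\le CT^{-\delta}+4^{-10r_*}+C\psi(m)\sum_{r\ge0}4^{-10r}4^{9r}\le C\psi(m).\qquad■$$

## APPENDIX E

In this Appendix we prove Theorem 4.1(c). The construction exploits the downward bias of the variance estimate $Q(j)/n$ in a large model.

Put $l=\lceil K/2\rceil$, $t=K-l$, and $w=lt/n$. Then $w\le t$ and $w^2/t\ge cK^3/n^2$. Take $\mu_K^2=t-w$, and $\mu_i=0$ for the other $i>l$. The law of $Q(l)$ does not depend on $\mu_l$, so we can take $\mu_l$ so large that $P(\tilde j<l)\le e^{-n}$.

We have $g_t=w$. Since $(e^{2x}-1)(1-x)\le2x$ for $0\le x<1$,
$$a_t=2t-w-(e^{2t/n}-1)(n-t)+(e^{2t/n}-1)l\ge w.$$
Thus $A_t>w/2$ whenever $|S_t-ES_t|<w/4$ and $|Q(K)-q(K)|<l/12$. For $j<t$, (A.1) gives $P(S_j\ge3j/2+w/4)\le2e^{-c(j+w)}$. Applying (A.1) to the remaining variables, we find that with probability at least $1-C\exp(-cw^2/t)$,
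$$\tilde j\ge l,\qquad A_t>w/2,\qquad D_t>w/2,\qquad S_t<3t,\qquad Q(K)\ge3n/4,$$
and $S_j<3j/2+w/4$ for all $j<t$.

On this event $A_j\le S_j-3j/2<w/4$ for $j<t$. As $\hat j\ge\tilde j\ge l$, we get $\hat j=K$. Write $\tilde j=l+j$. Then $S_j\ge j(\log n)Q(K)/n\ge3j$. This forces $j<t$ and $S_j<S_j/2+w/4$. Hence $D_j=S_j<w/2<D_t$, that is, $R_n>1$. ■
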